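# Negative Probabilities Are Necessary for Binless Learning of Equilibrium Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binless spectral algorithm of Wu and Noé recovers equilibrium dynamics from short nonequilibrium trajectories, but its output is a signed measure. We ask whether any method could do the same with nonnegative probabilities, and how much negativity is required if not. We first prove that the algorithm estimates every bounded functional of $r$ steps from $I$ trajectories with error $O(r/\sqrt I)$, whatever the observation space. We then show that the least total variation norm of any uniformly consistent estimator is the value of a finite linear program. For hidden Markov dynamics with positive parameters and trajectories of length $T$, this value grows like $\exp(\Theta(r/T))$. For weakly correlated features we find the sharp constant, which a block form of the binless algorithm attains. We also determine exactly when nonequilibrium data force negative weights on the stationary distribution itself.

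## 1 Introduction

Observable operator models (OOMs) [2] can be learned from short stretches of data by linear algebra [3]. Their best known defect is that a learned model may give negative values to some events. Whether spectral learning can be modified to prevent this has been asked explicitly [4], and several model classes have been designed to be nonnegative by construction [5, 6].

The defect is harmless when the path law can be learned in total variation, as it can for small alphabets [3, 7] or smooth low-dimensional densities [8]. The negative part then vanishes as the sample grows, and it can be discarded. The binless OOM of Wu and Noé [1] behaves differently. It estimates no density. Instead it puts weights on sequences of observed points, and its negative mass need not vanish. It is nevertheless consistent for each fixed path functional. Negative values are named in [1] as the main disadvantage of the approach, but it seems not to have been asked whether they could be removed.

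This paper shows that they cannot be removed without losing what makes the binless method useful. We first prove that its accuracy does not depend on the observation space or on any regularity of the functional. We then compute the least negativity compatible with such uniformity, over all estimators and with no limit on computation. Negativity has two sources: a start out of equilibrium, and a horizon longer than the trajectories. The first is governed by a convex hull condition. The second has an exponential cost, and for trajectories of length three and weakly correlated features, the algorithm of [1] pays asymptotically the least possible cost per step.

## 2 Preliminaries

### 2.1 Notation

We write $x_{a:b}=(x_a,\dots,x_b)$, $[n]=\{1,\dots,n\}$ and $\mu g=\int g\,d\mu$. The total variation norm of a signed measure is $\|\mu\|$. If $\mu$ has mass one, its negative part has mass $(\|\mu\|-1)/2$. Vectors carry the Euclidean norm and matrices the Frobenius norm, which is also used for the total variation of matrix-valued measures. All functions are measurable.

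### 2.2 Observable operator models

An $m$-dimensional OOM on a space $\mathcal O$ is a triple $\mathcal M=(\omega,\Xi,\sigma)$. Here $\omega$ is a row vector, $\sigma$ is a column vector, and $\Xi$ is an $m\times m$ matrix of finite signed measures, with $\omega\sigma=1$ and $\Xi(\mathcal O)\sigma=\sigma$. The law of $x_{1:t}$ is $\omega\Xi(dx_{1:t})\sigma$, where $\Xi(dx_{1:t})=\Xi(dx_1)\cdots\Xi(dx_t)$.

If $\Xi(\mathcal O)^t\to\sigma\omega_{\rm eq}$ for a row vector $\omega_{\rm eq}$, the equilibrium law of $r$ consecutive observations is
$$P_r(dx_{1:r})=\omega_{\rm eq}\Xi(dx_{1:r})\sigma .$$

An *estimator* is a possibly randomized map from the data to a finite signed measure $\hat P$ on $\mathcal O^r$. It is computed once, before the functional $g$ is specified, and need not be supported on the data. For data consisting of $I$ trajectories, we call it *uniformly consistent* on a class $\mathcal C$ of OOMs if
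$$\sup_{\mathcal M\in\mathcal C}\ \sup_{|g|\le1}\ \mathbb E\min\{1,|\hat Pg-P_rg|^2\}\to0\qquad(I\to\infty).$$
The supremum over $g$ is outside the expectation. This is the guarantee that the empirical measure of independent equilibrium paths of length $r$ would provide.

Let $\Gamma_r(\mathcal C)$ be the infimum of the numbers $\Gamma$ for which some uniformly consistent estimator always has $\|\hat P\|\le\Gamma$. It is equivalent to require the bound with probability tending to one uniformly, because $\hat P$ can be set to zero when it fails.

## 3 Binless learning of equilibrium OOMs

### 3.1 Algorithm

We recall Algorithm 2 of [1]. Fix features $\phi_1,\phi_2$ on $\mathcal O^L$ with values in $\mathbb R^{D_1},\mathbb R^{D_2}$.

1. Average over all windows $x_{t-L:t+L}$ in the data to obtain
$$\hat{\mathbf c}=\operatorname{avg}\phi_1(x_{t-L:t-1}),\qquad \hat{\mathbf C}=\operatorname{avg}\phi_1(x_{t-L:t-1})\phi_2(x_{t:t+L-1})^\top,$$
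$$\hat{\mathbf M}=\operatorname{avg}\phi_1(x_{t-L:t-1})\phi_2(x_{t+1:t+L})^\top\delta_{x_t}.$$
2. From the rank-$m$ truncated singular value decomposition $\mathbf U\mathbf\Sigma\mathbf V^\top$ of $\hat{\mathbf C}$, form $\hat\sigma=\mathbf\Sigma^{-1}\mathbf U^\top\hat{\mathbf c}$ and $\hat\Xi=\mathbf\Sigma^{-1}\mathbf U^\top\hat{\mathbf M}\mathbf V$.
3. Let $\hat\omega$ minimize $\|w\hat\Xi(\mathcal O)-w\|^2$ subject to $w\hat\sigma=1$.

The output is $\hat P_r=\hat\omega\hat\Xi(dx_{1:r})\hat\sigma$. We set it to zero if a step is undefined.

### 3.2 Theoretical analysis

We work with many short trajectories.

**Assumption 1.** The data are $I$ independent trajectories of fixed length $T\ge2L+1$, and $\|\phi_1\|,\|\phi_2\|\le B$ with $B\ge1$.

**Assumption 2.** They are generated by an $m$-dimensional OOM with $\Xi(\mathcal O)^t\to\sigma\omega_{\rm eq}$.

**Assumption 3.** The matrix $\mathbf C=\mathbb E\hat{\mathbf C}$ has rank $m$.

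The convergence in Assumption 2 is derived from the hypotheses of [1] in its Appendix A.3. Put $\mathbf c=\mathbb E\hat{\mathbf c}$ and $\mathbf M=\mathbb E\hat{\mathbf M}$. The following bound is proved in Appendix A.1.

**Theorem 1.** *Under Assumptions 1–3, for all $r$, $I$ and $g:\mathcal O^r\to[-1,1]$,*
$$\mathbb E\min\{1,|\hat P_rg-P_rg|^2\}\le c_0\,r^2/I ,$$
*where $c_0$ depends only on $B$, $\mathbf c$, $\mathbf C$ and $\mathbf M(\mathcal O)$.*

The constant is thus determined by the statistics of the features. The observations may contain any amount of further detail, and $g$ may depend on that detail arbitrarily.

## 4 Necessity of negative probabilities

### 4.1 Reduction to a linear program

We now fix the statistics of a coarse label and leave the remaining detail free.

A *label model* $\mathcal H$ is an $m$-state hidden Markov model on a finite alphabet $\mathcal V$. Its state $z_0$ has law $\omega$, and
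$$A_{ij}(v)=\mathbb P(v_t=v,\ z_t=j\mid z_{t-1}=i)>0\qquad\text{for all }i,j,v.$$
This includes every model with positive transition and emission probabilities. We take $\sigma=(1,\dots,1)^\top$ and write $A(v_{1:t})=A(v_1)\cdots A(v_t)$.

A *refinement* of $\mathcal H$ is an OOM $(\omega,\Xi,\sigma)$ on $\mathcal O=\mathcal V\times[0,1]$ with $\Xi(\{v\}\times[0,1])=A(v)$. Let $\mathcal R(\mathcal H)$ be the class of refinements. If the features depend only on the labels and Assumption 3 holds, Theorem 1 holds with one constant on all of $\mathcal R(\mathcal H)$. Competing estimators are allowed to know $\mathcal H$.

Call $y_t=(z_{t-1},v_t,z_t)\in\mathcal Y=[m]\times\mathcal V\times[m]$ the *type* of the point at time $t$. Its first and last entries are its start and end states. Let $Q_{\rm eq}$ be the equilibrium law of $y_{1:r}$.

A *splice* $\pi$ consists of $q\le r$ label words in $\mathcal V^T$ and an injection $[r]\to[q]\times[T]$ that uses every word. To perform it, draw $q$ independent trajectories conditioned on those label words, and list the $r$ points selected by the injection. The points may come in any order. Let $Q_\pi$ be the law of their types. There are finitely many splices, and we define
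$$\Lambda_{r,T}=\min\Big\{\sum_\pi|c_\pi|:\ \sum_\pi c_\pi Q_\pi=Q_{\rm eq}\Big\}=\sup\Big\{Q_{\rm eq}f:\ \max_\pi|Q_\pi f|\le1\Big\}.\tag{1}$$
The second equality is linear programming duality, with $\min\emptyset=\infty$. No estimator can improve on signed splicing (see Appendix A.3 for the proof):

**Theorem 2.** *For every label model and all $r,T\ge1$,*
$$\Gamma_r(\mathcal R(\mathcal H))=\Lambda_{r,T}.$$
*A uniformly consistent estimator whose values are probability measures exists if and only if $\Lambda_{r,T}=1$.*

### 4.2 Learning stationary distributions

Consider first $r=1$. The filter states that can be reached before the last point of a trajectory form the finite set
$$\mathcal F_T=\Big\{\frac{\omega A(v_{1:t})}{\omega A(v_{1:t})\sigma}:\ 0\le t<T,\ v_{1:t}\in\mathcal V^t\Big\}.$$
Let $\Delta$ be the least value of $\sum_w\max(-a_w,0)$ over all representations $\omega_{\rm eq}=\sum_{w\in\mathcal F_T}a_ww$. Put $\alpha=\sum_{v,j}\min_iA_{ij}(v)>0$. Appendix A.4 proves the following.

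**Theorem 3.** *We have $1+2\alpha\Delta\le\Lambda_{1,T}\le1+2\Delta$. Hence the stationary distribution has a uniformly consistent probability-valued estimator on $\mathcal R(\mathcal H)$ if and only if $\omega_{\rm eq}$ lies in the convex hull of $\mathcal F_T$.*

The condition always holds for equilibrium data. Section 5 shows that it can fail by a large margin for a metastable system.

### 4.3 Learning long paths

Once $r>T$, negativity is necessary even for equilibrium data. Define
$$\gamma=\min_v\frac{\min_{i,j}A_{ij}(v)}{\max_{i,j}A_{ij}(v)},\qquad \tau=\big(1+(m-1)\gamma^2\big)^{-(\lceil r/T\rceil-1)}.$$

**Theorem 4.** *Let $\mathcal H$ be any label model with $m\ge2$. Below, processes range over $\mathcal R(\mathcal H)$, functionals range over $g:\mathcal O^r\to[0,1]$, and $I$ is arbitrary.*

*(i) $\Lambda_{r,T}\ge1/\tau$. If $T>2L$ and the joint probability matrix of $v_{1:L}$ and $v_{L+1:2L}$ has rank $m$, then also $\Lambda_{r,T}\le c_1^{\lceil r/(T-2L)\rceil}$, where $c_1$ depends only on $\mathcal H$ and $L$.*

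*(ii) Every probability-valued estimator has $\sup_{\mathcal M,g}(P_rg-\mathbb E\hat Pg)\ge1-\tau$.*

*(iii) Suppose $\mathbb P(|\hat Pg-P_rg|\le1/4)\ge3/4$ for all $\mathcal M$ and $g$. Then for some $\mathcal M$, we have $\|\hat P\|\ge1/(16\tau)$ with probability at least $1/2$.*

*(iv) Suppose an algorithm sees the data, evaluates $g$ on at most $n$ adaptively chosen paths, and estimates $P_rg$ with the accuracy in (iii). Then $n\ge3/(8\tau)$.*

The proof is in Appendix A.5. For $r\gg T$, every nonnegative method has worst-case error close to one at every sample size. By Theorem 1, the binless OOM is accurate on the same class once $I\gg r^2$. Its exponentially large weights therefore cost only polynomially many samples, although by (iv) an exponential cost in evaluations of a black-box $g$ is unavoidable.

*Remark 1.* These are minimax statements, and the hard process depends on $I$. They do not exclude nonnegative methods that converge nonuniformly. However, the hard instances need little room. For $\tau\le1/8$, an alphabet of size $O((IT+r)^2)$ already forces error $5/8$ in (ii). Statements (iii) and (iv) also hold for $8$-Lipschitz functionals of observations with $O(r+\log(IT))$ binary coordinates. Both claims are verified in Appendix A.2.

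We next determine the base of the exponential. Take $L=1$, $m=d+1\ge2$, and bounded features $\phi_1,\phi_2$ with values in $\mathbb R^m$ and first coordinate $1$. For $s_1,\dots,s_d\in(0,1]$, let $\mathcal C_s$ consist of the OOMs that satisfy Assumption 2, start in equilibrium, and have
$$\mathbb E\phi_1\phi_1^\top=\mathbb E\phi_2\phi_2^\top=\mathrm{Id},\qquad \mathbf C=\operatorname{diag}(1,s_1,\dots,s_d).$$
The $s_i$ are the canonical correlations between past and future features. For $r,T\ge3$, put
$$\kappa=\Big(\sum_i s_i^{-2}\Big)^{1/2},\qquad \eta=\kappa\max_is_i^2,\qquad k=\Big\lceil\frac{r-2}{T-2}\Big\rceil-1 .$$

**Theorem 5.** *For every choice of features, $\Gamma_r(\mathcal C_s)\le(1+\kappa^2)^{k/2}$. If $\eta<d^{-3/2}$, there are an observation space and features for which*
$$\Gamma_r(\mathcal C_s)\ge(1-\eta)^{2r}\kappa^{k}.$$
*For every process in $\mathcal C_s$, the estimator of Section 3.1 satisfies $\|\hat P_r\|\le(1+\kappa^2)^{(r-1)/2}+o_p(1)$ as $I\to\infty$.*

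The proof is in Appendix A.6. If the $s_i$ tend to zero in fixed proportions, then $\eta\to0$ and $\kappa\to\infty$. For fixed $m,r,T$, the minimax norm is then
$$(1+o(1))\Big(\sum_is_i^{-2}\Big)^{k/2},$$
with the correct leading constant. It is attained by applying the binless weights to whole blocks of a trajectory. For $T=3$ we have $k=r-3$, so the unmodified algorithm of [1] has asymptotically the optimal growth per step.

### 4.4 Comparison with related methods

Theorem 3 of [1] gives consistency for fixed $r$ without a rate, assuming either continuity of $g$ or bounds on densities. Its application to Markov state models [10] uses a fixed partition.

Quadratic dependence on the horizon is known in total variation for finite alphabets [3, 7], with constants that depend on the alphabet. That dependence is avoided in [11] for relative errors of likelihoods, given a projection onto the span of the emission laws. For continuous data, the known guarantees require Hölder densities [8] or use a kernel norm [9]. Theorem 1 uses a weaker loss than total variation and needs none of these conditions. Its proof combines the standard moment count for V-statistics with a bound on long products, as in [3].

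To our knowledge, no lower bound on negativity was known for this learning problem. Jacob and Thiery [12] rule out nonnegative exactly unbiased estimators in a different setting. The program (1) and its use of dual witnesses are modelled on the robustness of entanglement [13]. The closest analogue of splicing is wire cutting in quantum circuits [14, 15], where an identity channel is written as a signed combination of measurements and preparations. There the permitted operations and the cuts are specified in advance. Here Theorem 2 derives the operations from an unrestricted statistical problem, and the estimator may cut anywhere and reorder points. The random relabelling in its proof is a classical device for distribution-free lower bounds; compare [16].

## 5 Applications

**Two metastable wells.** Let $z_t\in\{\pm1\}$ start at $z_0=1$ and flip with probability $p\in(0,1/2)$ per step, so that the relaxation time is $t_{\rm rel}=1/(2p)$. Let $T\ge3$, and let the label $v_t\in\{\pm1\}$ have conditional probability $(1+v_tz_t/T)/2$. The features $(1,v)$ satisfy Assumption 3, so Theorem 1 applies.

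For any label word, the likelihoods of two hidden paths differ by a factor of at most $((T+1)/(T-1))^T\le8$. The posterior probability of any flip is therefore at most $8Tp$. Let $f$ indicate that the end state is $-1$. Then $Q_{\rm eq}f=1/2$ and $0\le Q_\pi f\le8Tp$, so (1) gives
$$\Lambda_{1,T}\ge\frac{t_{\rm rel}}{8T}.$$
Even the stationary distribution requires negative mass of order at least $t_{\rm rel}/T$ when $T\ll t_{\rm rel}$.

**Weakly correlated triples.** Take $m=2$, $T=3$ and $s_1=0.01$. In the worst case, the norm of any uniformly consistent estimator grows at an exponential rate of at least $98$ per step. The binless OOM has rate at most $100.01$.

## 6 Conclusion

The binless OOM is accurate uniformly over observation spaces, and signed weights are necessary for this uniformity. Their least possible norm is given by (1), and the binless weights are asymptotically optimal when the features are weakly correlated. We have not found a closed form for the growth rate of (1) for a general label model. Data consisting of a single long trajectory are also outside the scope of these results.

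# Supplementary Information

## A Proofs

### A.1 Proof of Theorem 1

Here $c$ denotes a constant with the same dependence as $c_0$, which may change from line to line. We may assume that $r^2/I$ is sufficiently small, since otherwise the claim is trivial.

**Part (1): population identities.** Put $\omega^*=(T-2L)^{-1}\sum_{t=0}^{T-2L-1}\omega\Xi(\mathcal O)^t$. As in [1], define
$$\mathbf G_1=\int\phi_1(x_{1:L})\,\omega^*\Xi(dx_{1:L}),\qquad \mathbf G_2=\int\Xi(dx_{1:L})\sigma\,\phi_2(x_{1:L})^\top .$$
Then $\mathbf c=\mathbf G_1\sigma$, $\mathbf C=\mathbf G_1\mathbf G_2$ and $\mathbf M=\mathbf G_1\Xi\mathbf G_2$. Both factors have rank $m$, so the pseudoinverse $\mathbf K_0=\mathbf C^+$ satisfies
$$\mathbf G_2\mathbf K_0\mathbf G_1=\mathrm{Id}.\tag{2}$$

For a parameter $\vartheta=(\mathbf b,\mathbf K,\mathbf e)$ and a matrix-valued measure $\mathbf M'$, set
$$F(\vartheta,\mathbf M')=\int g(x_{1:r})\ \mathbf b\,\mathbf M'(dx_1)\mathbf K\mathbf M'(dx_2)\cdots\mathbf K\mathbf M'(dx_r)\,\mathbf e .$$
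Then $\hat P_rg=F(\hat\vartheta,\hat{\mathbf M})$, where
$$\hat{\mathbf b}=\hat\omega\mathbf\Sigma^{-1}\mathbf U^\top,\qquad \hat{\mathbf K}=\mathbf V\mathbf\Sigma^{-1}\mathbf U^\top,\qquad \hat{\mathbf e}=\hat{\mathbf K}\hat{\mathbf c}.$$

We claim that $\hat\vartheta$ is a smooth function of $(\hat{\mathbf c},\hat{\mathbf C},\hat{\mathbf M}(\mathcal O))$ near the population value. The gap after the $m$-th singular value gives this for $\hat{\mathbf K}$, $\mathbf U\mathbf U^\top$ and $\mathbf V\mathbf V^\top$. The vector $\hat{\mathbf b}$ minimizes
$$\|\mathbf b(\hat{\mathbf M}(\mathcal O)-\hat{\mathbf C})\mathbf V\mathbf V^\top\|^2\quad\text{subject to}\quad\mathbf b=\mathbf b\mathbf U\mathbf U^\top,\ \ \mathbf b\hat{\mathbf c}=1.$$
At the population value, $\mathbf b\mapsto w=\mathbf b\mathbf G_1$ is a bijection from the subspace $\mathbf b=\mathbf b\mathbf U\mathbf U^\top$ onto $\mathbb R^m$. The objective vanishes exactly when $w\Xi(\mathcal O)=w$, that is, when $w=(w\sigma)\omega_{\rm eq}$. It is therefore positive definite on the directions with $\mathbf b\mathbf c=0$. So the minimizer is unique and locally smooth, and its population value satisfies $\mathbf b_0\mathbf G_1=\omega_{\rm eq}$.

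By (2), the population parameter $\vartheta_0$ satisfies $F(\vartheta_0,\mathbf M)=P_rg$.

**Part (2): long products.** Let $\mathbf R_n(\mathbf K)=\mathbf M(dx_1)\mathbf K\cdots\mathbf K\mathbf M(dx_n)$. By (2), $\mathbf R_n(\mathbf K_0)=\mathbf G_1\Xi(dx_{1:n})\mathbf G_2$. This is an average over $t$ of
$$\mathbb E\big[\phi_1(x_{t-L:t-1})\phi_2(x_{t+n:t+n+L-1})^\top\delta_{x_{t:t+n-1}}\big],$$
so its norm is at most $B^2$ for every $n$. Expanding in $\mathbf K-\mathbf K_0$ gives, also for complex $\mathbf K$,
$$\|\mathbf R_n(\mathbf K)\|\le B^2\big(1+B^2\|\mathbf K-\mathbf K_0\|\big)^{n-1}.$$

Let $D$ be the number of coordinates of $\vartheta$, and put $\rho=1/(DB^2r)$. On the closed complex polydisc of radius $\rho$ about $\vartheta_0$, we have $\|\mathbf R_n(\mathbf K)\|\le3B^2$ for $n\le r$. Hence $|F(\vartheta,\mathbf M)|\le c$ there. Let $\mathcal B$ be the Euclidean ball of radius $\rho/2$ about $\vartheta_0$. Cauchy's estimates give
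$$|F(\vartheta,\mathbf M)-P_rg|\le cr\|\vartheta-\vartheta_0\|\qquad(\vartheta\in\mathcal B).\tag{3}$$

**Part (3): fluctuations.** Fix $\vartheta$ in the polydisc. Write $\hat{\mathbf M}-\mathbf M=I^{-1}\sum_i\mathbf N_i$, with one independent centered term per trajectory and $\|\mathbf N_i\|\le2B^2$. Then
$$h(\vartheta):=F(\vartheta,\hat{\mathbf M})-F(\vartheta,\mathbf M)=\sum_{\emptyset\ne S\subset[r]}F_S,$$
where $F_S$ has $\hat{\mathbf M}-\mathbf M$ at the positions in $S$ and $\mathbf M$ elsewhere.

If $|S|=j$, then $F_S$ is an average of $I^j$ terms indexed by $(i_1,\dots,i_j)$. Each term contains at most $j+1$ runs of factors $\mathbf M$, so Part (2) bounds it by $c^j$.

In the expansion of $\mathbb E|F_S|^2$, a tuple of $2j$ indices contributes zero if some index occurs only once. The other tuples have at most $j$ distinct entries, so there are at most $\binom Ijj^{2j}\le(eIj)^j$ of them. Using $\binom rj\le r^j/j!$ and $j!\ge j^{j/2}$, we get
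$$(\mathbb E|h(\vartheta)|^2)^{1/2}\le\sum_{j=1}^r\binom rjc^j\Big(\frac{ej}{I}\Big)^{j/2}\le\sum_{j\ge1}\Big(\frac{cr}{\sqrt I}\Big)^j\le\frac{2cr}{\sqrt I}.$$

**Part (4): the estimated parameter.** The function $h$ is a polynomial. Put $\xi=(\vartheta-\vartheta_0)/\rho$. By Parseval's identity and the Cauchy–Schwarz inequality, $|h(\vartheta)|^2$ is at most $\prod_l(1-|\xi_l|^2)^{-1}$ times the mean of $|h|^2$ over the torus $|\xi_1|=\dots=|\xi_D|=1$. The product is at most $4/3$ on $\mathcal B$. Therefore
$$\mathbb E\sup_{\mathcal B}|h|^2\le cr^2/I.\tag{4}$$

The triple $(\hat{\mathbf c},\hat{\mathbf C},\hat{\mathbf M}(\mathcal O))$ has mean square error at most $c/I$. Let $E$ be the event that its error is at most a sufficiently small multiple of $1/r$. Chebyshev's inequality gives $\mathbb P(E^c)\le cr^2/I$. By Part (1), $\hat\vartheta\in\mathcal B$ on $E$, and $\mathbb E[1_E\|\hat\vartheta-\vartheta_0\|^2]\le c/I$. Now (3) and (4) prove the theorem. ∎

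### A.2 Hiding the types in the observations

Let $\mathcal D$ denote the data together with any independent random seed used by the estimator.

**Lemma.** *Let $f:\mathcal Y^r\to\mathbb R$ satisfy $|Q_\pi f|\le\beta$ for every splice. Fix $I$ and $\epsilon\in(0,1)$. There are a finitely valued random variable $\theta$, refinements $\mathcal M_\theta$, functions $g_\theta$ with values in $f(\mathcal Y^r)\cup\{0\}$, and an event $E$, such that when the data are drawn from $\mathcal M_\theta$:*

*(a) $\mathbb P(E^c)\le\epsilon$;*

*(b) the equilibrium mean of $g_\theta$ under $\mathcal M_\theta$ is $\lambda\,Q_{\rm eq}f$, for a constant $\lambda\in[1-\epsilon,1]$;*

*(c) $|\mathbb E[g_\theta(x)\mid\mathcal D,E]|\le\max(\beta,\epsilon)$ for every $x\in\mathcal O^r$.*

*Proof.* Put
$$J=\lceil(IT+r)^2/\epsilon\rceil,\qquad J'=\lceil J|\mathcal Y|\max(1,\|f\|_\infty)/\epsilon\rceil.$$
Divide $[0,1]$ into $J'$ equal cells. Let $\theta$ be a uniformly random injection from $[J]\times\mathcal Y$ into the set of cells.

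To generate $\mathcal M_\theta$, run $\mathcal H$ and draw independent uniform indices $\iota_t\in[J]$. Output $v_t$ together with a uniform point of the cell $\theta(\iota_t,y_t)$. This is a refinement of $\mathcal H$.

Set $g_\theta(x_{1:r})=f(y_{1:r})$ if the second coordinates of $x_1,\dots,x_r$ lie in cells $\theta(\iota_1,y_1),\dots,\theta(\iota_r,y_r)$ with distinct $\iota_1,\dots,\iota_r$. Otherwise set $g_\theta=0$. Then (b) holds, with $\lambda$ the probability that $r$ uniform indices are distinct. Let $E$ be the event that all $IT$ indices in the data are distinct. This gives (a).

On $E$, whatever the indices and types, the observed cells form a uniformly random sequence of distinct cells. Also, $E$ is independent of the types. Given $\mathcal D$ and $E$, the types therefore have their conditional law given the labels alone. The rest of the image of $\theta$ is a uniformly random subset of the unobserved cells.

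Fix $x$. There are three cases.

- If $x$ visits a cell twice, then $g_\theta(x)=0$.
- If $x$ visits $r$ distinct observed cells, it selects $r$ distinct data points. The conditional mean of $g_\theta(x)$ is then $Q_\pi f$ for a splice $\pi$.
- If $x$ visits an unobserved cell, that cell is in the image of $\theta$ with conditional probability $(J|\mathcal Y|-IT)/(J'-IT)\le J|\mathcal Y|/J'$. The conditional mean is then at most $\epsilon$ in absolute value.

This proves (c). ∎

For Remark 1, note that each cell can be replaced by a single symbol. When $0\le f\le1$ and $\epsilon=1/8$, we have $J'=O((IT+r)^2)$.

Alternatively, replace the cells by words of a binary code of length $O(\log J')$ and relative distance at least $1/4$. Measure the distance between paths by the maximum over time of the normalized Hamming distance. Extend $g_\theta$ by multiplying its value at a nearest codeword path by $\max(0,1-8\,\mathrm{dist})$. The extension is $8$-Lipschitz and still satisfies (c). For the choice of $\epsilon$ used in Theorem 4(iii) and (iv), $\log J'=O(r+\log(IT))$.

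### A.3 Proof of Theorem 2

**Part (1): lower bound.** Let $\hat P$ be uniformly consistent with $\|\hat P\|\le\Gamma$. Its errors are bounded, so $\mathbb E|\hat Pg-P_rg|\to0$ uniformly over refinements and $|g|\le1$.

Take $f$ with $\max_\pi|Q_\pi f|\le1$ and $Q_{\rm eq}f>0$. For each $I$, apply the Lemma with $\beta=1$. Since $\hat P$ is a function of $\mathcal D$, we can integrate (c) against it. This gives
$$(1-\epsilon)Q_{\rm eq}f-o(1)\le\mathbb E\,\hat Pg_\theta\le\Gamma+\epsilon\,\Gamma\|f\|_\infty .$$
Let $I\to\infty$ and then $\epsilon\to0$. By (1), $\Gamma\ge\Lambda_{r,T}$.

**Part (2): upper bound.** Suppose $\Lambda_{r,T}<\infty$, and let $(c_\pi)$ attain the minimum in (1). For a refinement $\Xi$ and a type $y=(i,v,j)$, let $\mu_y$ be the restriction of $\Xi_{ij}/A_{ij}(v)$ to $\{v\}\times[0,1]$. This is a signed measure of mass one. Expanding the matrix product gives
$$\omega\Xi(dx_{1:T})\sigma=\sum_{y_{1:T}}\mathbb P_{\mathcal H}(y_{1:T})\prod_t\mu_{y_t}(dx_t).$$
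Condition on the labels and integrate out the unused points. The splice $\pi$ of observed trajectories then has law
$$P_\pi=\sum_{y_{1:r}}Q_\pi(y_{1:r})\,\mu_{y_1}\otimes\dots\otimes\mu_{y_r}.$$
The same formula with $Q_{\rm eq}$ gives $P_r$. Thus $P_r=\sum_\pi c_\pi P_\pi$ for every refinement.

Split the data into $\lfloor I/r\rfloor$ groups of $r$ trajectories. For each $\pi$, keep the groups whose first $q$ label words are those of $\pi$, and let $\hat P_\pi$ be the empirical law of their splices. If no group is kept, use a fixed probability measure. The probability of keeping a group is positive and depends only on $\mathcal H$ and $\pi$. Hence $\sum_\pi c_\pi\hat P_\pi$ is uniformly consistent, and its norm is at most $\Lambda_{r,T}$.

Finally, $\sum_\pi c_\pi=1$. So $\Lambda_{r,T}\ge1$, and this estimator is a probability measure when $\Lambda_{r,T}=1$. The converse is Part (1) with $\Gamma=1$. ∎

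### A.4 Proof of Theorem 3

Suppose $\omega_{\rm eq}=\sum_wa_ww$. Then $\sum_wa_w=1$ and
$$Q_{\rm eq}(i,v,j)=\sum_wa_w\,w_iA_{ij}(v).$$
If $w$ is the filter state after $v_{1:t}$, then $w_iA_{ij}(v)$ is the law of $y_{t+1}$ given $v_{1:t}$. This law is a convex combination of the $Q_\pi$. Hence $\Lambda_{1,T}\le\sum_w|a_w|$, which proves the upper bound.

Conversely, suppose $Q_{\rm eq}=\sum_\pi c_\pi Q_\pi$. A splice that selects time $t$ in the word $v_{1:T}$ has
$$Q_\pi(i,v,j)=1_{v=v_t}\frac{(w_\pi)_iA_{ij}(v_t)(e_\pi)_j}{w_\pi A(v_t)e_\pi},$$
where $w_\pi\in\mathcal F_T$ and $e_\pi=A(v_{t+1:T})\sigma$. Put $\nu(v,j)=\min_iA_{ij}(v)$. Multiply the decomposition by $\nu(v,j)/A_{ij}(v)$ and sum over $(v,j)$. The result is
$$\alpha\,\omega_{\rm eq}=\sum_\pi c_\pi\lambda_\pi w_\pi,\qquad \lambda_\pi=\frac{\sum_j\nu(v_t,j)(e_\pi)_j}{w_\pi A(v_t)e_\pi}\in(0,1].$$
Therefore $\alpha\Delta\le\sum_\pi\max(-c_\pi,0)=(\sum_\pi|c_\pi|-1)/2$.

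The convex hull condition is equivalent to $\Delta=0$, so the last assertion follows from Theorem 2. ∎

### A.5 Proof of Theorem 4

**Part (1): a witness.** Let $f(y_{1:r})$ indicate that the end state of $y_p$ equals the start state of $y_{p+1}$ for all $p<r$. Then $Q_{\rm eq}f=1$.

A splice uses $q\ge\lceil r/T\rceil$ trajectories. In each, let $t$ be the latest selected time, and condition on $z_{0:t-1}$. This fixes the start states of all selected points. The $q$ states $z_t$ remain independent, each with law proportional to
$$A_{z_{t-1},j}(v_t)\,\big(A(v_{t+1:T})\sigma\big)_j .$$
For each of the two factors, the ratio between any two values of $j$ is at least $\gamma$. So no value has probability above $(1+(m-1)\gamma^2)^{-1}$.

At least $q-1$ of these latest points have a successor in the spliced path, and $f=1$ prescribes their end states. Thus $0\le Q_\pi f\le\tau$, and (1) gives $\Lambda_{r,T}\ge1/\tau$.

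**Part (2): the upper bound in (i).** By the rank condition, the rows $\omega A(u)$ and the columns $A(u')\sigma$, for $u,u'\in\mathcal V^L$, each span $\mathbb R^m$. Choose coefficients with
$$\omega_{\rm eq}=\sum_ua(u)\,\omega A(u),\qquad \mathrm{Id}=\sum_{u',u}K(u',u)\,A(u')\sigma\,\omega A(u),$$
and let $c_1$ bound their absolute values.

Take $n=\lceil r/(T-2L)\rceil$ independent trajectories, with initial and final label words $u_l,u_l'\in\mathcal V^L$. Concatenate their middle $T-2L$ points and keep the first $r$. Give the result the weight $a(u_1)\prod_{l<n}K(u_l',u_{l+1})$. By the two identities, the weighted law of the types is $Q_{\rm eq}$. Conditioning on all labels expresses it as a combination of splices with total absolute weight at most $c_1^n$.

**Part (3): statements (ii)–(iv).** Apply the Lemma to the witness of Part (1), with $\beta=\tau$. The equilibrium mean of $g_\theta$ is at least $1-\epsilon$.

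If $\hat P$ is a probability measure, then $\mathbb E\hat Pg_\theta\le\max(\tau,\epsilon)+\epsilon$. Letting $\epsilon\to0$ proves (ii). Taking $\epsilon=1/8\ge\tau$ gives the error $5/8$ in Remark 1.

Now take $\epsilon=\min(\tau,1/8)$. By (c) and Markov's inequality, $|\hat P|g_\theta>8\tau\|\hat P\|$ has conditional probability at most $1/8$ given $E$. Under the hypothesis of (iii), it follows that
$$5/8\le\hat Pg_\theta\le8\tau\|\hat P\|$$
with probability at least $3/4-1/8-1/8=1/2$. Some value of $\theta$ attains this probability, which proves (iii).

For (iv), run the algorithm on $g_\theta$ and on $g=0$, with the same data and seed. In the second run the queries are functions of $\mathcal D$. The probability that any of them has $g_\theta=1$ is at most $1/8+n\tau$, and otherwise the two outputs agree. But both outputs are accurate with probability at least $1/2$, and in that case they differ. Hence $1/8+n\tau\ge1/2$. ∎

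### A.6 Proof of Theorem 5

**Part (1): upper bounds.** Put $K(x,x')=\phi_2(x)^\top\mathbf C^{-1}\phi_1(x')$. For independent equilibrium points $x,x'$, orthonormality gives $\mathbb EK^2=\|\mathbf C^{-1}\|^2=1+\kappa^2$.

Take independent trajectories $x^0,\dots,x^k$. Concatenate them, deleting $x^{l-1}_T$ and $x^l_1$ at each join. This leaves $T+k(T-2)\ge r$ points. Keep the first $r$, with weight
$$W=\prod_{l=1}^kK(x_T^{l-1},x_1^l).$$
Since $\omega=\omega_{\rm eq}$, each join contributes $\mathbf G_2\mathbf C^{-1}\mathbf G_1=\mathrm{Id}$ to the expected weighted measure. That measure is therefore $P_r$.

The factors with odd $l$ are mutually independent, and so are those with even $l$. Applying the Cauchy–Schwarz inequality to these two products gives $\mathbb E|W|\le(1+\kappa^2)^{k/2}$. Now average over disjoint groups of $k+1$ trajectories. Since $W$ is bounded, the average is uniformly consistent, and its norm is at most $\mathbb E|W|+o_p(1)$ uniformly over $\mathcal C_s$. This proves the bound on $\Gamma_r$.

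For the estimator of Section 3.1, expand $F(\hat\vartheta,\hat{\mathbf M})$ as an average over $r$-tuples of windows. Its norm is at most the average absolute weight. In $\mathcal C_s$, both $\mathbf b_0$ and $\mathbf e_0$ are the first coordinate vector, so the two boundary factors tend to $1$. Since $\hat\vartheta\to\vartheta_0$ in probability, the law of large numbers for bounded V-statistics applies. The average converges to the expected absolute product of $r-1$ factors $K$ joining independent windows. The same odd–even argument bounds this by $(1+\kappa^2)^{(r-1)/2}$.

**Part (2): the hard label model.** Put $\mathbf S=\operatorname{diag}(s_i)$, $h_i=(\kappa s_i)^{-2}$ and $\mathbf H=\operatorname{diag}(h_i)$, so that $\operatorname{tr}\mathbf H=1$.

A label is a pair $v=(u^-,u^+)$. Let $p^-$ be the uniform law on $\{\pm1\}^d$. Let $p^+$ give mass $h_i/2$ to each of $\pm e_i/\sqrt{h_i}$, where $e_i$ is the $i$-th coordinate vector. Both laws are centered with identity covariance. On their supports,
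$$\|\mathbf Su^+\|\le\eta,\qquad|(u^-)^\top\mathbf Su^+|\le\eta,\qquad |(u^-)^\top\mathbf H^n\mathbf Su^+|\le1/\kappa\quad(n\ge1).\tag{5}$$
The last bound follows from $s_ih_i^{n-1/2}\le s_i\sqrt{h_i}=1/\kappa$.

Let $\zeta_1,\dots,\zeta_m\in\mathbb R^d$ be the vertices of a regular simplex with
$$\sum_j\zeta_j=0,\qquad\frac1m\sum_j\zeta_j\zeta_j^\top=\mathrm{Id},\qquad\|\zeta_j\|^2=d.$$
Choose $\chi$ with $d<\chi<1/(\eta\sqrt d)$, and write $a=u^-/\chi$ and $b=\chi\mathbf Su^+$. Then $|a^\top\zeta_j|<1$ and $|b^\top\zeta_j|<1$. Define $\mathcal H$ by uniform $\omega$ and
$$A_{ij}(u^-,u^+)=\frac1m\,p^-(u^-)(1+a^\top\zeta_i)\;p^+(u^+)(1+b^\top\zeta_j).$$

The hidden states are independent and uniform. The pair $(u_t^+,u_{t+1}^-)$ has density
$$Z_t=1+(u^-_{t+1})^\top\mathbf Su_t^+\ge1-\eta$$
with respect to $p^+\otimes p^-$. With $\phi_1=(1,u^+)$ and $\phi_2=(1,u^-)$, we thus have $\mathcal R(\mathcal H)\subset\mathcal C_s$. By Theorem 2, it suffices to bound $\Lambda_{r,T}$ from below.

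**Part (3): the witness.** Give a point of type $(i,v,j)$ a left and a right *end*,
$$\psi^-=\frac{\zeta_i}{1+a^\top\zeta_i},\qquad\psi^+=\frac{\zeta_j}{1+b^\top\zeta_j},$$
and define
$$f(y_{1:r})=\prod_{p=1}^{r-1}(\psi^+_p)^\top\mathbf H\,\psi^-_{p+1}.$$

Given the labels of a trajectory, its hidden states are independent. For $0<t<T$, the state $z_t$ has law $(1+b_t^\top\zeta_j)(1+a_{t+1}^\top\zeta_j)/(mZ_t)$. Therefore, conditionally on the labels,
$$\mathbb E\psi_t^+=\frac{a_{t+1}}{Z_t},\qquad\mathbb E\psi^-_{t+1}=\frac{b_t}{Z_t},\qquad\mathbb E\,\psi_{t+1}^-(\psi_t^+)^\top=\frac{\mathrm{Id}}{Z_t}.\tag{6}$$
The states $z_0$ and $z_T$ have laws $(1+a_1^\top\zeta_j)/m$ and $(1+b_T^\top\zeta_j)/m$, so
$$\mathbb E\psi_1^-=\mathbb E\psi_T^+=0.\tag{7}$$
In equilibrium the factors of $f$ are independent, and each has mean $\operatorname{tr}\mathbf H\cdot\mathbb E[1/Z_t]=1$. Hence $Q_{\rm eq}f=1$.

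**Part (4): arbitrary splices.** Fix a splice using $q$ trajectories. Call the $2(r-1)$ ends that appear in $f$ *active*. Among the selected points, only the left end of position $1$ and the right end of position $r$ are inactive.

By (7), $Q_\pi f=0$ unless positions $2,\dots,r-1$ all come from times $2,\dots,T-1$. We may therefore assume $q(T-2)\ge r-2$, that is, $q\ge k+1$. We may also assume that no active end involves a state $z_0$ or $z_T$.

Form a multigraph on the active ends. Join two ends if they share a factor of $f$, and also join them if they involve the same hidden state of the same source trajectory. Each end has one edge of the first kind and at most one of the second. Every edge joins a left end to a right end. The components are thus alternating cycles and paths.

In each source trajectory, the left end of the earliest selected point and the right end of the latest have no edge of the second kind. At least $2q-2$ of these ends are active. So there are at least $q-1\ge k$ paths.

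Now integrate out the hidden states using (6). Apart from the factors $1/Z_t$, the components contribute as follows.

- A cycle containing $n$ factors of $f$ contributes $\operatorname{tr}\mathbf H^n\le1$.
- A path containing $n$ factors contributes $a^\top\mathbf H^nb=(u^-)^\top\mathbf H^n\mathbf Su^+$ for some $u^-,u^+$. By (5), this is at most $1/\kappa$ in absolute value.

There are at most $2r$ factors $1/Z_t$, and $\kappa\ge1$. Consequently
$$|Q_\pi f|\le(1-\eta)^{-2r}\kappa^{-k}$$
for every splice. Since $Q_{\rm eq}f=1$, (1) gives $\Lambda_{r,T}\ge(1-\eta)^{2r}\kappa^k$. ∎
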